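# A Short Proof of a Sharp Bound for the Loss in Probability of Correct Classification Under Naïve Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Naïve Bayes classifier replaces each class conditional distribution by the product of its marginals. Ekdahl and Koski (2006, Theorem 13) bound the resulting loss in probability of correct classification in terms of the probabilities $p_c$ of the class modes. Their inequality is false as printed, already for two classes and two binary features. Their argument proves it only with an extra factor equal to the size of the feature space. We prove in a few lines, with no case analysis, that for $d$ features the loss is at most $2\sum_c P(c)(1-p_c^d)$. This gives their inequality with the extra factor 4, and no smaller constant is possible. The same argument yields their general bound for plug-in classifiers.

**Keywords:** naïve Bayes, plug-in classifier, Kolmogorov distance of variation, common minorant

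## 1. Introduction

A plug-in classifier applies Bayes' decision rule to an approximate model, and one wants to know how much accuracy the approximation costs. The classical answer is that the cost is at most the $L_1$ distance between the true and the approximate joint distributions. This is due to Van Ryzin (1966) for two classes and to Glick (1972) in general. Other treatments are found in Ney (2003) and Palmer and Goldberg (2006), and Yang et al. (2024) give a recent account.

The most familiar approximation is Naïve Bayes. Rish et al. (2001) observed that a distribution with one heavy atom is pointwise close to the product of its marginals. Ekdahl and Koski (2006) sharpened this estimate and combined it with the $L_1$ bound in their Theorem 13, which says that Naïve Bayes loses little when every class is concentrated. We take this as their main theorem, since they attribute the general bound (their Theorem 5) to Van Ryzin and Glick. They returned to concentrated distributions in Ekdahl and Koski (2007), whose text we have not been able to compare with ours. Kuncheva and Hoare (2008) bound the same loss in terms of feature dependence, for two classes and two binary features.

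Theorem 13 cannot be proved as printed, because it has a counterexample. We prove it with the best possible constant factor, which is stronger than what the published argument establishes. That argument, the only one known to us, first proves the $L_1$ bound and then estimates the pointwise error in three cases. Ours needs neither step. It uses only a function lying below both the true and the approximate density.

The ingredients are old. Comparing two distributions through their common part is standard in coupling (Lindvall, 1992). Inserting the approximate scores of the two selected labels is the usual device in proofs of the $L_1$ bound. The lower bound on the product of marginals is inequality (35) of Ekdahl and Koski (2006), where it settles one of the three cases. Our observation is that this lower bound suffices by itself: both distributions have total mass one, so no upper estimate of the product is needed.

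## 2. Organization

Section 3 fixes the notation. Section 4 states the published inequality and gives the counterexample. The proof consists of Lemma 3 in Section 5 and Theorem 5 in Section 6, and uses no outside result. Section 7 shows that the bound is optimal.

## 3. Notation and the Two Classifiers

The label $C$ takes values in $\{1,\ldots,k\}$ with probabilities $P(c)$. Given $C=c$, the feature vector $X=(X_i)_{i=1}^d$ has density $f(x|c)$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. An approximate model consists of class probabilities $\hat P(c)$ and probability densities $\hat f(x|c)$. We abbreviate

$$u_c(x)=P(c)f(x|c),\qquad v_c(x)=\hat P(c)\hat f(x|c),$$

so that

$$\sum_{c=1}^k\int u_c\,d\mu=\sum_{c=1}^k\int v_c\,d\mu=1. \tag{1}$$

**Definition 1** *The Bayes classifier $b(x)$ maximizes $u_c(x)$ over $c$, and the plug-in classifier $h(x)$ maximizes $v_c(x)$. Any measurable rule may break ties. The loss is*

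$$\Delta=P(b(X)=C)-P(h(X)=C)=\int\left(u_{b(x)}(x)-u_{h(x)}(x)\right)d\mu(x). \tag{2}$$

**Definition 2** *Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$ be finite, let $\mu$ be counting measure, and put $f_i(x_i|c)=P(X_i=x_i|C=c)$. The Naïve Bayes classifier is the plug-in classifier for*

$$\hat P(c)=P(c),\qquad \hat f(x|c)=\prod_{i=1}^d f_i(x_i|c).$$

*In this setting we write*

$$p_c=\max_x f(x|c),\qquad M_c=\max\left(p_c-p_c^d,\;1-p_c\right).$$

## 4. An Example Where Naïve Bayes Exceeds the Published Bound

Theorem 13 of Ekdahl and Koski (2006) asserts that, if every $f(\cdot|c)$ is unimodal, the loss of Naïve Bayes satisfies

$$\Delta\leqslant\sum_{c=1}^k P(c)M_c. \tag{3}$$

**Example 1** Take $\mathcal X=\{0,1\}^2$, $P(1)=1/3$, $P(2)=2/3$, and

$$f(00|1)=\tfrac35,\quad f(11|1)=\tfrac25,\qquad f(10|2)=\tfrac23,\quad f(01|2)=\tfrac13 .$$

Each class has a unique mode. The scores and decisions are as follows.

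| $x$ | $675u_1$ | $675u_2$ | $675v_1$ | $675v_2$ | $b(x)$ | $h(x)$ |
|---|---|---|---|---|---|---|
| 00 | 135 | 0 | 81 | 100 | 1 | 2 |
| 01 | 0 | 150 | 54 | 50 | 2 | 1 |
| 10 | 0 | 300 | 54 | 200 | 2 | 2 |
| 11 | 90 | 0 | 36 | 100 | 1 | 2 |

Thus $\Delta=(135+150+90)/675=25/45$. The right hand side of (3) is only $\frac13\cdot\frac25+\frac23\cdot\frac13=16/45$.

Example 2 below shows that (3) also fails if unimodality is taken to mean that the density decreases away from its mode.

The gap is in the last step of the published proof. That proof correctly shows $|f(x|c)-\hat f(x|c)|\leqslant M_c$ for each $x$. The $L_1$ bound then requires a sum over $x$, so what follows is

$$\Delta\leqslant|\mathcal X|\sum_{c=1}^k P(c)M_c. \tag{4}$$

For binary features the missing factor is $2^d$.

## 5. A Performance Bound from a Common Minorant

In this section the feature space and the approximate model are arbitrary.

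**Lemma 3** *If $w_1,\ldots,w_k$ are integrable functions with $w_c\leqslant u_c$ and $w_c\leqslant v_c$, then*

$$\Delta\leqslant 2\left(1-\sum_{c=1}^k\int w_c\,d\mu\right).$$

**Proof** Fix $x$ and omit it from the notation. Since $w_b\leqslant v_b\leqslant v_h$ and $w_h\leqslant u_h$,

$$u_b-u_h\;\leqslant\;(u_b-w_b)+(v_h-w_h)\;\leqslant\;\sum_{c=1}^k(u_c-w_c)+\sum_{c=1}^k(v_c-w_c),$$

where the second step adds nonnegative terms. Integrate, using (1) and (2). ■

The choice $w_c=\min(u_c,v_c)$ has $u_c+v_c-2w_c=|u_c-v_c|$. It gives the classical bound in full generality, that is, Theorem 5 of Ekdahl and Koski (2006) in the form of their equation (16). We record it, although it is not used below.

**Corollary 4** *Every plug-in classifier satisfies*

$$\Delta\leqslant\sum_{c=1}^k\int\left|P(c)f(x|c)-\hat P(c)\hat f(x|c)\right|d\mu(x).$$

## 6. Bounding the Loss of Naïve Bayes

We can now prove the corrected form of (3). Unimodality is not assumed.

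**Theorem 5** *The loss of the Naïve Bayes classifier satisfies*

$$\Delta\;\leqslant\;2\sum_{c=1}^kP(c)\Big(1-\sum_{x\in\mathcal X}f(x|c)^d\Big)\;\leqslant\;2\sum_{c=1}^kP(c)\left(1-p_c^d\right)\;\leqslant\;4\sum_{c=1}^kP(c)M_c. \tag{5}$$

**Proof** The event $X=x$ implies $X_i=x_i$, so $f(x|c)\leqslant f_i(x_i|c)$ for each $i$. Multiplying gives $f(x|c)^d\leqslant\hat f(x|c)$. Also $f(x|c)^d\leqslant f(x|c)$. Lemma 3 with $w_c(x)=P(c)f(x|c)^d$ is therefore the first inequality. For the second, keep only the largest term in the sum over $x$. For the third, write $1-p_c^d=(p_c-p_c^d)+(1-p_c)\leqslant2M_c$. ■

Theorem 5 implies (4) in every case. This is immediate if $|\mathcal X|\geqslant4$. If $|\mathcal X|<4$, at most one feature takes more than one value, so $\hat f=f$ and $\Delta=0$.

The proof also covers partial independence assumptions. For each class $c$, split $x=(y,z)$, where $y$ consists of $d_c\geqslant1$ features that may depend on $c$. Keep $\hat P=P$ and take

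$$\hat f(x|c)=f(z|y,c)\prod_i f_i(y_i|c),$$

with the product over the features in $y$. Then $w_c(x)=P(c)f(z|y,c)f(y|c)^{d_c}$ lies below $u_c$ and $v_c$. Summing first over $z$, Lemma 3 gives

$$\Delta\leqslant2\sum_{c=1}^kP(c)\left(1-\max_y f(y|c)^{d_c}\right).$$

In Example 14 of Ekdahl and Koski (2006), each class has three dependent features whose joint mode has probability above $0.995$. We obtain $\Delta\leqslant2(1-0.995^3)<0.03$, whatever the number of values of each feature. This confirms and improves the figure $0.048$ stated there.

## 7. Classification Problems that Nearly Attain the Bound

The next result shows that (5) is the best repair of (3) that holds for all finite feature spaces and all numbers of classes. The construction puts the plug-in classifier just on the wrong side of a tie. Palmer and Goldberg (2006) use this device for unrestricted approximations, whereas here the approximation must be Naïve Bayes.

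**Theorem 6** *Fix $d\geqslant2$. Let $\varphi$ be a function on $(0,1]$ with $\varphi(1)=0$. Suppose that Naïve Bayes satisfies $\Delta\leqslant\sum_cP(c)\varphi(p_c)$ whenever there are $d$ finite-valued features and each class has a unique mode. Then*

$$\varphi(p)\geqslant2(1-p^d)\qquad\text{for all }0<p<1.$$

*In particular, the constant 4 in (5) cannot be lowered for any $d\geqslant2$.*

**Proof** Let $f$ be a probability mass function on $\mathcal X$, let $g$ be the product of its marginals, and let $0<t<1$. Give class 1 the density $f$ and weight 1. For each $x$ with $f(x)\neq g(x)$, add a class concentrated at $x$, with weight

$$s(x)=tf(x)+(1-t)g(x)>0.$$

Normalize the weights to obtain the class probabilities. A point mass is the product of its marginals, so Naïve Bayes changes only class 1.

At a point with $f(x)=g(x)$ the true and approximate scores coincide, and nothing is lost. At any other point, the Bayes classifier compares $s(x)$ with $f(x)$, while Naïve Bayes compares it with $g(x)$. Since $s(x)$ lies strictly between the two, the decisions differ, at a cost of $P(1)|f(x)-s(x)|$. Hence

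$$\Delta=(1-t)P(1)\sum_x|f(x)-g(x)|. \tag{6}$$

Now take $\mathcal X=\{0,\ldots,n\}^d$, with $f(0,\ldots,0)=p$ and $f(j,\ldots,j)=(1-p)/n$ for $1\leqslant j\leqslant n$. For large $n$ the mode is unique and has probability $p$. On the diagonal $g=f^d$, and off the diagonal $f=0$. Each of these two regions therefore contributes $1-\sum_xf(x)^d$ to the sum in (6). As $\varphi(1)=0$, the hypothesis gives

$$\varphi(p)\geqslant2(1-t)\left(1-p^d-\frac{(1-p)^d}{n^{d-1}}\right).$$

Letting $n\to\infty$ and $t\to0$ proves the first claim.

If (5) holds with a constant $K$ in place of 4, apply this claim to $\varphi(p)=K\max(p-p^d,1-p)$. With $\sigma=p+\cdots+p^{d-1}$ we get

$$K\geqslant\frac{2(1+\sigma)}{\max(\sigma,1)}.$$

As $p$ ranges over $(0,1)$, $\sigma$ ranges over $(0,d-1)$. Letting $\sigma\to1$ gives $K\geqslant4$. ■

**Example 2** Apply the construction leading to (6) on $\{0,1\}^2$, with $t=0.01$ and

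$$f(00)=0.93,\qquad f(01)=f(10)=0.025,\qquad f(11)=0.02.$$

This density decreases strictly with the Hamming distance from its mode, and the other four classes are point masses. Here $|f(x)-g(x)|=0.02-0.045^2=0.017975$ at all four points. By (6), $\Delta=0.071181\,P(1)$, while the right hand side of (3) is $0.07\,P(1)$.

## 8. Summary

A plug-in classifier loses at most twice the mass not accounted for by a common minorant of the true and approximate models (Lemma 3). For Naïve Bayes, $P(c)f(x|c)^d$ is such a minorant, and the bound $2\sum_cP(c)(1-p_c^d)$ follows at once (Theorem 5).

Theorem 13 of Ekdahl and Koski (2006) fails as printed (Examples 1 and 2). It holds after multiplying its right hand side by 4, and this constant is optimal (Theorem 6).
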